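\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\jj}{\langle j\rangle}
\newcommand{\bV}{\hat{\bf V}}
\newcommand{\nn}{{\sf n}}
\newcommand{\cE}{{\mathcal E}}

\begin{document}

\title{Asymptotic equivalence for the drift of a stochastic volatility model:
necessary and sufficient sampling conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process $dX_t=\sqrt{V_t}\,dB_t$ is recorded with step $\delta$ on $[0,T]$.
The hidden volatility $V$ is a stationary, exponentially mixing diffusion,
independent of $B$, with a known smooth diffusion coefficient. Its drift is
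known outside a compact interval and ranges over a Sobolev ball of regularity
$\alpha>1/2$. We prove that, as $T\to\infty$, the observations are
asymptotically equivalent in Le Cam's sense to a continuous record of $V$ if
and only if $\delta\,T^{\max\{2/\alpha,\;9/(4\alpha+2)\}}\to0$. The realized
variances over blocks of length $\Delta$ have the same property if and only if,
in addition, $\Delta\,T^{\max\{1/\alpha,\;13/(12\alpha+6)\}}\to0$. We also find
the exact conditions for asymptotic sufficiency. They are strictly stronger
when $\alpha>2$.
\end{abstract}

\section{Introduction}

We study the pair $(X_t,V_t)_{t\ge0}$ defined by
\begin{equation}\label{model}
dX_t=\sqrt{V_t}\,dB_t,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t,
\end{equation}
where $B$ and $W$ are Brownian motions and $V$ is positive, stationary and
independent of $B$. The log-price $X$ is recorded at times
$\delta,2\delta,\dots,n\delta=T$, and $V$ is hidden. We determine how small
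$\delta$ must be for the prices to carry as much information on the function
$b$ as the volatility path itself.

The model goes back to Hull and White (1987). Inference on it usually starts by
writing $n=kN$, $\Delta=k\delta$, and replacing $V$ by the realized variances
$$\hat V_i=\frac1\Delta\sum_{j=1}^{k}
\big(X_{(ik+j)\delta}-X_{(ik+j-1)\delta}\big)^2,\qquad i=0,\dots,N-1.$$
In this way Gloter (2007) estimates a finite dimensional drift parameter
efficiently. Comte, Genon-Catalot and Rozenholc (2007) treat the nonparametric
problem by least squares. Their estimator of $b$ attains the minimax rate for
direct observation of $V$ (Hoffmann, 1999) when $\delta=n^{-c}$ with
$2/3\le c<1$. Kernel methods are studied by Ren\`o (2006), Kanaya and Kristensen
(2016) and Bandi and Ren\`o (2018), and occupation times of $V$ by Li, Todorov
and Tauchen (2013). These works give conditions under which the approximation of
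$V$ does no harm to a particular procedure. They do not say whether this holds
for all procedures, or which conditions are needed.

Le Cam's distance makes both questions precise. For directly observed diffusions
with known $\sigma$, asymptotic equivalence is studied by Milstein and Nussbaum
(1998), Delattre and Hoffmann (2002), Dalalyan and Rei{\ss} (2006) and
Genon-Catalot and Lar\'edo (2014). In the last paper, a sample with step
$\Delta$ is equivalent to the continuous record if $T\Delta\to0$.

We also take $\sigma$ known. We assume that $V$ is exponentially mixing, and
that $b$ is known outside a compact interval and has Sobolev regularity
$\alpha>1/2$. For $\nu\in\{1/2,1\}$, set
$$\gamma_\nu=\max\Big\{\frac2\alpha,\frac{4+\nu}{2\alpha+1}\Big\},\qquad
\gamma'_\nu=\max\Big\{\frac1\alpha,\frac{6+\nu}{6\alpha+3}\Big\},$$
and consider the condition
$$[{\rm C}_\nu]\qquad\qquad \delta\,T^{\gamma_\nu}\to0\quad\mbox{and}\quad
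\Delta\,T^{\gamma'_\nu}\to0 .$$
We prove that the realized variances are asymptotically equivalent to
$(V_t)_{t\le T}$ if and only if $[{\rm C}_{1/2}]$ holds, and that they are
asymptotically sufficient if and only if $[{\rm C}_1]$ holds. The case $k=1$
covers the whole sample of prices.

The exponents have the following interpretation. At spatial frequency $x$, the
data miss a fraction of order
\begin{equation}\label{w}
w(x)=\delta x^4+\Delta^3x^6
\end{equation}
of the information on $b$, as long as this quantity is small. Near this
frequency, about $D=\min\{x,Tx^{-2\alpha}\}$ coefficients of $b$ can reach the
noise level. Sufficiency requires $Dw\to0$. Equivalence requires only
$\sqrt D\,w\to0$, because a relative change $w$ in the variance of $D$ Gaussian
coordinates is then invisible. The same mechanism governs the value of
additional observations in an i.i.d.\ sample, see Le Cam (1974), Mammen (1986)
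and Low and Zhou (2007).

Section 2 states the assumptions. Section 3 approximates the occupation
functionals of $V$ and provides a preliminary estimator. The main theorems are
in Section 4, and examples in Section 5. All proofs are in Section 6.

\section{The assumptions}

\subsection{Model assumptions}

\begin{itemize}
\item[{[A1]}] The state space of $V$ is $(r_0,r_1)$, with
$0\le r_0<r_1\le\infty$. The functions $\sigma>0$ and $b_0$ are known and
$C^\infty$ on $(r_0,r_1)$.
\item[{[A2]}] The scale density of $(b_0,\sigma)$ is integrable at neither end
of $(r_0,r_1)$, and the speed density is integrable.
\item[{[A3]}] The stationary diffusion with coefficients $(b_0,\sigma)$ is
exponentially $\beta$-mixing.
\item[{[A4]}] The unknown drift $b$ ranges over all functions such that $b-b_0$
is supported in $A$ and $\|b-b_0\|_{H^\alpha(\R)}\le L$. Here $\alpha>1/2$,
$L>0$ and the nondegenerate compact interval $A\subset(r_0,r_1)$ are fixed. The
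law of $V_0$ is the invariant law of $(b,\sigma)$.
\end{itemize}

Let $F$ be a primitive of $1/\sigma$, $G=F^{-1}$ and $U=F(V)$. Then
$$dU_t=(\mu_0+h)(U_t)\,dt+dW_t,\qquad
\mu_0=\Big(\frac{b_0}\sigma-\frac{\sigma'}2\Big)\circ G,\qquad
h=\frac{b-b_0}{\sigma}\circ G .$$
We use $h$ as the parameter. It ranges over a convex set ${\mathcal H}$ which
lies between two centered $H^\alpha$-balls of functions supported in $A'=F(A)$.
Write ${\mathcal I}f(u)=\int_{-\infty}^uf$. The invariant density $\pi_h$ of $U$
is proportional to $\pi_0e^{2{\mathcal I}h}$.

Fix compact intervals $A'\subset I_1\subset I_2\subset I_3$ in the state space
of $U$, each in the interior of the next. Call $h$ {\em admissible} if it is
continuous, supported in $I_1$ and bounded by a fixed, sufficiently large
constant. The letters $c,C$ denote positive constants which may change from line
to line. They do not depend on $T,\delta,k$ or on the admissible function $h$.
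We have $c\le\pi_h/\pi_0\le C$.

\begin{prop}\label{mix}
Under {\rm [A1]--[A3]}, there is $\lambda>0$ such that the following holds for
all admissible $h$.
\begin{itemize}
\item[(i)] The spectral gap of $U$ is at least $\lambda$, and
$\beta_U(t)\le2e^{-\lambda t/2}$.
\item[(ii)] For any interval $J$,
$\PP_h(U_s\in J\mbox{ for all }s\le t)\le e^{-\lambda t\pi_h(J^c)}$.
\item[(iii)] Let $f$ be continuous with $\|f\|_\infty\le c$. Let $A_t$ be
$\int_0^tf(U_s)ds$, or $\Delta\sum_{i<t/\Delta}f(U_{i\Delta})$ with $\Delta\le1$
and $t/\Delta$ an integer. Then
$\log\E_he^{A_t}\le t\pi_h(f)+Ct\pi_h(f^2)$.
\end{itemize}
\end{prop}

\subsection{The experiments}

Limits are taken along a sequence of values of $(n,k,\delta)$ with
$T\to\infty$. Let $\bV=(\hat V_i)_{i<N}$. We write $\PP_h^Y$ for the law of $Y$,
and $V$ for the path on $[0,T]$. Since $\bV$ can be simulated from $V$ without
knowing $h$, the Le Cam distance between the two experiments is
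$$\inf_{\mathcal K}\ \sup_{h\in{\mathcal H}}\
\|\PP_h^{\bV}{\mathcal K}-\PP_h^V\|_{TV},$$
where ${\mathcal K}$ runs over Markov kernels. The experiments are {\em
asymptotically equivalent} if it tends to $0$. We call $\bV$ {\em asymptotically
sufficient} if
$$\inf_{\mathcal K}\ \sup_{h\in{\mathcal H}}\
\|\PP_h^{\bV}\otimes{\mathcal K}-\PP_h^{(\bV,V)}\|_{TV}\to0 .$$
In the first case the data yield an artificial path with the right law. In the
second, this path also has the right joint law with the data. Sufficiency thus
implies equivalence.

With $\|\cdot\|$ the Lebesgue ${\mathbb L}^2$-norm, Girsanov's formula and
Pinsker's inequality give
\begin{equation}\label{pinsker}
\|\PP_h^V-\PP_{h'}^V\|_{TV}^2\le C(1+T)\|h-h'\|^2
\qquad\mbox{for admissible }h,h'.
\end{equation}

\subsection{Spaces of approximation}\label{spaces}

Let $\chi$ be a real $C^\infty$ function, supported in the interior of $I_1$ and
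equal to $1$ near $A'$. Set $\varphi_j(u)=e^{{\rm i}\omega_ju}$,
$\omega_j=2\pi j/|I_3|$ and $\jj=1+|j|$. For a real continuous function
$p=\sum_jp_j\varphi_j$ on $I_3$, put
$$\|p\|_{-1}^2=\sum_j\jj^{-2}|p_j|^2,\qquad |p|_{-1}=\sum_j\jj^{-1}|p_j| .$$

We also use a compactly supported orthonormal wavelet basis $(\psi_\iota)$ of
regularity larger than $\max\{\alpha,3\}$, with $|\iota|$ the level of
$\psi_\iota$. The coarsest level is so fine that every $\psi_\iota$ whose
support meets $A'$ is supported in $\{\chi=1\}$. Recall that
$\|\sum\theta_\iota\psi_\iota\|_{H^s}^2\asymp\sum4^{s|\iota|}\theta_\iota^2$ for
$0\le s\le\max\{\alpha,3\}$ (Meyer, 1992). Let $\psi$ be the vector of those
$\psi_\iota$ whose support meets $A'$ and for which
$2^{|\iota|}\le c_1\Delta^{-1/2}$. The small constant $c_1$ is fixed in Section
\ref{pequiv}. We denote by $h^\flat$ the orthogonal projection of $h$ on their
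span. For $h\in{\mathcal H}$ and small $\Delta$, the function $h^\flat$ is
admissible, bounded in $H^\alpha$, and
\begin{equation}\label{flat}
\|h-h^\flat\|^2\le C\Delta^\alpha .
\end{equation}

\section{Occupation functionals and a preliminary estimator}

\subsection{Approximation of occupation functionals}

By It\^o's formula, the log-likelihood of a regular drift is an occupation
functional of $U$, up to boundary terms. We approximate such functionals by
means of $\hat U_i=F(\hat V_i)$. All functions applied to $\hat U_i$ are constant
on each side of $I_3$, and they keep these values when
$\hat V_i\notin(r_0,r_1)$. A bar over a random variable means that its
expectation has been subtracted. With $w$ as in (\ref{w}), let
$$\rho_2(p)^2=\sum_j\min\{1,\,w(\jj)+\Delta^2\jj^2\}\,\frac{|p_j|^2}{\jj^2},
\qquad \rho_1(p)=\sum_j\min\{\sqrt\Delta,\jj^{-1}\}\,|p_j| .$$

\begin{prop}\label{occ}
Assume {\rm [A1]--[A3]} and $1/k\le\Delta\le c$. Let
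$d=\lfloor c_0\Delta^{-1/2}\rfloor$, with $c_0$ a small constant. There is a real
linear map $p\mapsto\tilde p$, which does not depend on $h$, involves only
$(p_j)_{|j|\le d}$ and satisfies $\|\tilde p\|_\infty\le C\sum|p_j|$, with the
following property. For a multiple $t\ge1$ of $\Delta$, set
$$O_t(p)=\int_0^t(\chi p)(U_s)\,ds,\qquad
\Xi_t(p)=\Delta\sum_{i<t/\Delta}\tilde p(\hat U_i)-O_t(p).$$
Then, for all admissible $h$,
\begin{align}
\log\E_h\exp\bar O_t(p)&\le Ct\|p\|_{-1}^2&&\mbox{if }|p|_{-1}\le c,
\label{expO}\\
\log\E_h\exp\bar\Xi_t(p)&\le Ct\rho_2(p)^2&&\mbox{if }\rho_1(p)\le c.
\label{expXi}
\end{align}
\end{prop}

Apply these bounds to $sp$, first with $s\to0$ and then with
$s=\pm c/(\sqrt t\,|p|_{-1})$. Since $\rho_2(p)\le\|p\|_{-1}\le|p|_{-1}$ and
$\rho_1(p)\le|p|_{-1}$, we obtain for every $p$
\begin{equation}\label{mom}
\Var_hO_t(p)\le Ct\|p\|_{-1}^2,\quad \Var_h\Xi_t(p)\le Ct\rho_2(p)^2,\quad
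\E_h[\bar O_t(p)^4+\bar\Xi_t(p)^4]\le Ct^2|p|_{-1}^4 .
\end{equation}

\subsection{A preliminary estimator of the drift}

Throughout, $K=T^{1/(2\alpha+1)}$, so that $K^{-\alpha}$ is the usual
nonparametric rate.

\begin{prop}\label{pilot}
Assume {\rm [A1]--[A4]}, $1/k\le\Delta$ and $\Delta K^2\to0$. From the realized
variances of any time interval of length at least $T/5$, one can compute an
estimator $\hat h$, with values in a finite subset of ${\mathcal H}$, such that
$\sup_{h\in{\mathcal H}}\E_h\|\hat h-h\|^2\le CK^{-2\alpha}$ for large $T$.
\end{prop}

\section{Comparison of the experiments}

\subsection{Result on equivalence}

\begin{thm}\label{equiv}
Assume {\rm [A1]--[A4]}. The observation of $\bV$ is asymptotically equivalent
to the observation of $(V_t)_{t\le T}$ if and only if
$$\delta\,T^{\max\{2/\alpha,\;9/(4\alpha+2)\}}\to0\qquad\mbox{and}\qquad
\Delta\,T^{\max\{1/\alpha,\;13/(12\alpha+6)\}}\to0 .$$
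The observation of $(X_{j\delta})_{j\le n}$ is asymptotically equivalent to that
of $(V_t)_{t\le T}$ if and only if the first condition holds.
\end{thm}

The second statement is the case $k=1$ of the first. Indeed, the signs of the
returns are fair coin tosses, independent of $V$ and of the absolute returns,
and $\gamma_\nu\ge2\gamma'_\nu$.

Under the conditions of the theorem, every estimator, test or confidence set for
$b$ built from the path $V$ has a counterpart built from $\bV$. For uniformly
bounded losses, their risks differ by $o(1)$, uniformly in $b$. When the first
condition fails, no treatment of the prices achieves this for all decision
problems.

\subsection{Result on sufficiency}

\begin{thm}\label{suff}
Assume {\rm [A1]--[A4]}. Then $\bV$ is asymptotically sufficient if and only if
$$\delta\,T^{\max\{2/\alpha,\;5/(2\alpha+1)\}}\to0\qquad\mbox{and}\qquad
\Delta\,T^{\max\{1/\alpha,\;7/(6\alpha+3)\}}\to0 .$$
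\end{thm}

The conditions of the two theorems coincide for $\alpha\le2$. For $\alpha>2$ we
have $\gamma_1>\gamma_{1/2}$, so there is a range of steps for which equivalence
holds without sufficiency.

\subsection{Result for a directly sampled volatility}

The same proofs apply when $V$ itself is observed at discrete times.

\begin{thm}\label{spot}
Assume {\rm [A1]--[A4]}. The sample $(V_{i\Delta})_{0\le i\le N}$ is
asymptotically equivalent to $(V_t)_{t\le T}$ if and only if
$\Delta^2T^{\gamma_{1/2}}\to0$. It is asymptotically sufficient if and only if
$\Delta^2T^{\gamma_1}\to0$.
\end{thm}

On our class, the usual condition $T\Delta\to0$ is therefore sharp for
$\alpha=1$, and stronger than necessary for all $\alpha>1$.

\section{Examples}

Assumptions [A1]--[A3] hold for the Cox--Ingersoll--Ross process under Feller's
condition. They also hold for every positive, smooth diffeomorphic image of a
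stationary Ornstein--Uhlenbeck process, such as the log-normal volatility. This
covers the four models simulated by Comte {\it et al.} (2007).

With $\delta=n^{-c}$, $0<c<1$, the prices are equivalent to the volatility path
exactly when
$$c>\max\Big\{\frac2{\alpha+2},\ \frac9{4\alpha+11}\Big\}.$$
For $\alpha=1$ the boundary is the value $2/3$ met by Comte {\it et al.} (2007)
for their estimator. It decreases to $0$ as $\alpha$ grows.

For $\alpha>4$ we have $\gamma'_{1/2}<\gamma_{1/2}/2$. Take
$\Delta\asymp T^{-a}$ with $\gamma'_{1/2}<a\le\gamma_{1/2}/2$, and
$\delta=o(T^{-\gamma_{1/2}})$. Then the $N$ realized variances are equivalent to
the whole path, while the $N+1$ exact values $V_{i\Delta}$ are not.

\section{Discussion on the assumptions and proofs}

\subsection{Discussion and reductions}\label{red}

A continuous record determines $\sigma$ on the range of the path, which finitely
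many prices cannot do. This is why $\sigma$ is taken as known. The proofs use
this knowledge, and also the independence of $B$ and $V$. We claim nothing about
unknown $\sigma$ or about leverage. For discretely observed parametric
diffusions, knowing $\sigma$ already changes the order of the information loss
(Dacunha-Castelle and Florens-Zmirou, 1986). Our kernels may depend on $\alpha$
and $L$.

Realized variances over merged blocks are functions of $\bV$, and
$\gamma_\nu\ge2\gamma'_\nu$. When proving that $[{\rm C}_\nu]$ is sufficient, we
may therefore compute the $\hat U_i$ on merged blocks and assume
\begin{equation}\label{wlog}
\delta\le\Delta^2,\qquad\mbox{that is,}\qquad 1/k\le\Delta .
\end{equation}
If a last block is incomplete, replacing the drift on it by $\mu_0$ costs $o(1)$
in total variation, so we ignore it. Under $[{\rm C}_\nu]$ we have
$T\Delta^\alpha\to0$ and $\Delta K^2\to0$. Moreover,
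\begin{equation}\label{sup}
\sup_{x\ge1}\ \min\{1,w(x)\}^{1/\nu}\,\min\{K,Tx^{-2\alpha}\}\to0 .
\end{equation}
To see this, note that $\min\{1,yx^a\}\min\{K,Tx^{-2\alpha}\}$ is at most
$yK^{a+1}$ if $a\le2\alpha$, and at most $Ty^{2\alpha/a}$ if $a\ge2\alpha$. Then
take $(y,a)=(\delta^{1/\nu},4/\nu)$ and $(\Delta^{3/\nu},6/\nu)$.

\subsection{Proof of Proposition \ref{mix}}

The process $U$ is reversible, with Dirichlet form $\frac12\int f'^2\pi_h$. Let
$P_t$ be its semigroup. In this proof, scalar products and $\|\cdot\|_\pi$ refer
to ${\mathbb L}^2(\pi_h)$. For $h=0$ and bounded centered $f$, [A3] gives
$\langle f,P_tf\rangle\le C_fe^{-\lambda_0t}$, with $\lambda_0>0$ independent of
$f$. So the spectral measure of $f$ does not charge $[0,\lambda_0)$, and by
density there is a spectral gap. Since $c\le\pi_h/\pi_0\le C$, the Poincar\'e
inequality passes to $\pi_h$ with a uniform constant.

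If $\|f\|_\pi=1$ and $f=0$ outside $J$, then $\pi_h(f)^2\le\pi_h(J)$. The
nonnegative operator $1_JP_s1_J$ thus has norm at most
$1-(1-e^{-\lambda s})\pi_h(J^c)$. Raising to the power $t/s$ and letting $s\to0$
gives (ii). The same argument applies to two independent stationary copies of
$U$ and to the sets $\{u<u'\}$ and $\{u>u'\}$. The copies therefore meet before
time $t$ with probability at least $1-2e^{-\lambda t/2}$. The coupling
inequality completes (i).

Statement (iii) is a bound of the type found in Lezaud (1998). We may assume
$\pi_h(f)=0$. In discrete time,
$\E_he^{A_t}=\langle1,(P_{\Delta/2}e^{\Delta f}P_{\Delta/2})^{t/\Delta}1\rangle$.
For $\|g\|_\pi=1$, write $P_{\Delta/2}g=a+g_0$ with $g_0$ centered. Then
$\|a+g_0\|_\pi^2\le1-\lambda\Delta\|g_0\|_\pi^2$, and
$$\pi_h\big((e^{\Delta f}-1)(a+g_0)^2\big)\le\Delta^2\|f\|_\pi^2
+4\Delta\|f\|_\pi\|g_0\|_\pi+2\Delta\|f\|_\infty\|g_0\|_\pi^2 .$$
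For small $\|f\|_\infty$, the norm of the operator is thus at most
$1+C\Delta\|f\|_\pi^2$. The continuous case follows by letting $\Delta\to0$.
$\Box$

\subsection{Proof of Proposition \ref{occ}}

Divide the returns of the first block by their conditional standard deviations
given $V$. This gives i.i.d.\ standard normal variables
$\varepsilon_1,\dots,\varepsilon_k$, independent of $V$, and
\begin{equation}\label{rep}
\hat V_0=\int_0^\Delta G(U_s)\,\nn(ds),
\end{equation}
where $\nn$ has density $\varepsilon_j^2/\Delta$ on $((j-1)\delta,j\delta]$. Its
mass is $\kappa=k^{-1}\sum\varepsilon_j^2$.

Bias corrections for functions of realized variances are familiar, see Jacod and
Rosenbaum (2013). We need one which remains accurate up to the frequency
$c_0\Delta^{-1/2}$.

\begin{lem}\label{block}
There are uniformly bounded functions $a_j$, $|j|\le d$, supported in $I_1$ and
independent of $h$, with the following property. For real $p$ of degree at most
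$d$, the function $\tilde p=\sum p_ja_j\varphi_j$ is real. Let
$${\sf e}=\tilde p(\hat U_0)-\frac1\Delta\int_0^\Delta(\chi p)(U_s)ds,\qquad
m(u)=\E_h({\sf e}|U_0=u),\qquad v(u)=\Delta\,\E_h({\sf e}^2|U_0=u).$$
Then
$$\pi_h(m^2+v)\le C\sum_j(\delta\jj^2+\Delta^3\jj^4+\Delta^2)|p_j|^2,\qquad
\|m^2+v\|_\infty\le C\Delta\Big(\sum_j|p_j|\Big)^2 .$$
\end{lem}

\noindent{\bf Proof.} {\em Localization.} We shall have
$|{\sf e}|\le C\sum|p_j|\le C(d\sum|p_j|^2)^{1/2}$. Hence events of probability
$O(\exp(-c\Delta^{-1/3}))$ do not affect the bounds. We call them negligible.

Suppose $u\notin I_2$. The drift is bounded on $I_3$. So, outside a negligible
event, the path stays on one side of a fixed neighbourhood of $I_1$ and
$|\kappa-1|\le\Delta^{1/3}$. By (\ref{rep}), ${\sf e}=0$ in that case.

Suppose $u\in I_2$. Up to a negligible event, we may set the drift to zero
outside $I_3$. The path is then $u+W$ under a change of measure with density
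$\Lambda$. We have $\E(\Lambda-1)^2\le C\Delta$, and $\{\Lambda>2\}$ is
negligible under both measures. So is the complement of
$$\Omega=\Big\{\sup_{s\le\Delta}|W_s|\le\Delta^{1/3},\
|\kappa-1|\le\Delta^{1/3}\Big\}.$$
Let $\E'$ be the expectation given $\Omega$, let $f=\chi p$, and put
$$Y(u)=F\Big(\int G(u+W_s)\,\nn(ds)\Big)-u,\qquad
{\sf e}^\circ(u)=\tilde p(u+Y(u))-\frac1\Delta\int_0^\Delta f(u+W_s)ds .$$
By the Cauchy--Schwarz inequality, up to negligible terms,
\begin{equation}\label{mv}
m(u)^2+v(u)\le C|\E'{\sf e}^\circ(u)|^2+C\Delta\,\E'{\sf e}^\circ(u)^2 .
\end{equation}

Let $\varsigma=\sup_{s\le\Delta}|W_s|+|\kappa-1|$. As $1/k\le\Delta$, we have
$\E'\varsigma^q\le C_q\Delta^{q/2}$ for all $q$. On $\Omega$, Taylor's formula
gives, in the norm of every $C^q=C^q(I_2)$,
$$Y=\frac G{G'}(\kappa-1)+\int W_s\,\nn(ds)+O(\varsigma^2).$$
Let $W^\circ=\Delta^{-1}\int_0^\Delta W_sds$. Conditioning on $W$ shows that
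$\E(\int W\,d\nn-W^\circ)^2\le C\Delta/k$. Using also the symmetry of $W$, we get
\begin{equation}\label{Y}
\|Y\|_{C^q}\le C\varsigma,\qquad\|\E'Y\|_{C^q}\le C\Delta,\qquad
\E'\|Y-W^\circ\|_{C^0}^2\le C(1/k+\Delta^2).
\end{equation}

{\em Choice of $a_j$.} Fix $j$, and let $x=\Delta\jj^2$. On $I_2$, define
$$({\mathcal A}a)(u)=\E'\big[a(u+Y(u))e^{{\rm i}\omega_jY(u)}\big],\qquad
\vartheta(u)=\E'e^{{\rm i}\omega_jY(u)},$$
$$\chi_j(u)=\frac1\Delta\int_0^\Delta
\E'\big[\chi(u+W_s)e^{{\rm i}\omega_jW_s}\big]ds .$$
All moments of $\omega_j\varsigma$ are bounded. Taylor's formula in $Y$ or $W_s$,
together with (\ref{Y}), therefore yields
$$\|\vartheta-1\|_{C^q}+\|\chi_j-\chi\|_{C^q}\le Cx,\quad
\|{\mathcal A}a-a\|_{C^q}\le Cx\|a\|_{C^{q+2}},\quad
\|{\mathcal A}a-\vartheta a\|_{C^q}\le C\sqrt\Delta\|a\|_{C^{q+1}} .$$
We choose $c_0$ so that $x\le1$ and $|\vartheta|\ge1/2$. Set
$$a^{(1)}=\chi_j/\vartheta,\qquad
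a^{(2)}=(\vartheta a^{(1)}-{\mathcal A}a^{(1)})/\vartheta,\qquad
a_j=a^{(1)}+a^{(2)} .$$
The function $a_j$ is supported within $O(\Delta^{1/3})$ of the support of
$\chi$, and $a_{-j}$ is its complex conjugate. In every $C^q$, $a^{(2)}$ is both
$O(x)$ and $O(\sqrt\Delta)$. Since
${\mathcal A}a_j-\chi_j={\mathcal A}a^{(2)}-\vartheta a^{(2)}$, we obtain
\begin{equation}\label{aj}
\|a_j-\chi\|_{C^1}\le C\Delta\jj^2,\qquad
\|{\mathcal A}a_j-\chi_j\|_{C^1}\le C\Delta .
\end{equation}

{\em The bounds.} For any functions $r_j\in C^1$,
\begin{equation}\label{orth}
\int_{I_2}\Big|\sum_jp_jr_j(u)\varphi_j(u)\Big|^2du
\le C\sum_j|p_j|^2\|r_j\|_{C^1}^2 .
\end{equation}
Indeed, bound the integrand by $\sup_y|\sum p_jr_j(y)\varphi_j(u)|^2$, then use
Sobolev's inequality in $y$ and Parseval's identity in $u$.

Now $\E'{\sf e}^\circ=\sum p_j({\mathcal A}a_j-\chi_j)\varphi_j$, where
${\mathcal A}$ depends on $j$. By (\ref{aj}) and (\ref{orth}), this function is
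bounded by $C\Delta\sum|p_j|$, and its squared norm is at most
$C\Delta^2\sum|p_j|^2$. With (\ref{mv}), this proves the uniform bound.

Next, ${\sf e}^\circ(u)$ is the sum of $(\tilde p-f)(u+Y(u))$, of
$f'(u)(Y(u)-W^\circ)$, and of two integral Taylor remainders involving $f''$.
The maps $u\mapsto u+tY(u)$, $0\le t\le1$, have derivative at least $1/2$. A
change of variables and (\ref{Y}) give
\begin{align*}
\int_{I_2}\E'{\sf e}^\circ(u)^2du
&\le C\big(\|\tilde p-f\|^2+(1/k+\Delta^2)\|f'\|^2+\Delta^2\|f''\|^2\big)\\
&\le C\sum_j(\jj^2/k+\Delta^2\jj^4)|p_j|^2 .
\end{align*}
Insert this in (\ref{mv}) and use $\Delta/k=\delta$. $\Box$

\medskip
We turn to the proposition. Let $M$ be a martingale started at $0$, either
continuous or with increments bounded by $1$. The exponential supermartingale
and the Cauchy--Schwarz inequality give, for fixed $s$,
\begin{equation}\label{mart}
\E e^{sM_t}\le(\E e^{C_s\langle M\rangle_t})^{1/2}.
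\end{equation}

Let $f=\chi p$ and $\mu=\mu_0+h$. An integration by parts shows that, on $I_3$,
${\mathcal I}f$ has ${\mathbb L}^2$-norm at most $C\|p\|_{-1}$ and supremum norm
at most $C|p|_{-1}$. Take a smooth function $\chi^+$, supported in $I_3$ and
equal to $1$ on $I_1$, and let $g=2\chi^+{\mathcal I}f$. By It\^o's formula,
$$O_t(p)={\mathcal I}g(U_t)-{\mathcal I}g(U_0)-\int_0^tg(U_s)dW_s
-\int_0^t\big((\chi^+)'{\mathcal I}f+\mu g\big)(U_s)ds .$$
The boundary term is centered and bounded by $C\|p\|_{-1}$, so Hoeffding's lemma
applies to it. Proposition \ref{mix}(iii) applies to the last term and, through
(\ref{mart}), to the martingale. H\"older's inequality gives (\ref{expO}).

In general, let $\tilde p=\sum_{|j|\le d}p_ja_j\varphi_j$. For $|j|>d$, the
weights in $\rho_2$ and $\rho_1$ are comparable to those in $\|\cdot\|_{-1}$ and
$|\cdot|_{-1}$. So the contribution of these frequencies to $\Xi_t(p)$ is covered
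by (\ref{expO}). The other frequencies contribute
$M_t+\Delta\sum_{i<t/\Delta}m(U_{i\Delta})$. Here $M$ is a martingale with
increments at most $C\sqrt\Delta\rho_1(p)$ and with
$\langle M\rangle_t\le\Delta\sum_{i<t/\Delta}v(U_{i\Delta})$. Lemma \ref{block}
gives $\pi_h(m^2+v)\le C\rho_2(p)^2$ and $\|m^2+v\|_\infty\le C\rho_1(p)^2$.
Proposition \ref{mix}(iii), whose discrete case does not use continuity, and
(\ref{mart}) now give (\ref{expXi}). $\Box$

\subsection{Proof of Proposition \ref{pilot}}

Equip the real trigonometric polynomials of degree at most $K$ with the norm
$\|\cdot\|_{-1}$, and let $|\cdot|_*$ be the dual norm. Let
$\hat{\mathcal L}(p)$ be the average of the available $\tilde p(\hat U_i)$, and
let ${\mathcal L}_h(p)=\E_h\tilde p(\hat U_0)$ and
${\mathcal L}^\circ_h(p)=\pi_h(\chi p)$. Summing (\ref{mom}) over an orthonormal
basis gives
$$\E_h|\hat{\mathcal L}-{\mathcal L}_h|_*^2\le CK/T=CK^{-2\alpha}.$$

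The functions $\chi\pi_h$, $h\in{\mathcal H}$, are bounded in $H^{\alpha+1}$, and
$\mu_0+h=\pi_h'/(2\pi_h)$. Hence
$$|{\mathcal L}^\circ_h-{\mathcal L}^\circ_{h'}|_*
\ge c\|\chi(\pi_h-\pi_{h'})\|_{H^1}-CK^{-\alpha}\ge c\|h-h'\|-CK^{-\alpha}.$$
For a multiple $t\in[1,2]$ of $\Delta$, we have
$({\mathcal L}_h-{\mathcal L}_h^\circ)(p)=\E_h\Xi_t(p)/t$. Since
$\Delta K^2\to0$, (\ref{mom}) gives $\Var_h\Xi_t(p)\le o(1)\|p\|_{-1}^2$,
uniformly in $h$ and $p$. Along the segment from $h$ to $h'$, the Fisher
information of $(U_s,X_s)_{s\le t}$ is at most $C\|h-h'\|^2$. The Cram\'er--Rao
inequality, integrated along this segment, gives
$$|({\mathcal L}_h-{\mathcal L}_h^\circ)-
({\mathcal L}_{h'}-{\mathcal L}_{h'}^\circ)|_*\le o(1)\|h-h'\| .$$
Therefore $\|h-h'\|\le C|{\mathcal L}_h-{\mathcal L}_{h'}|_*+CK^{-\alpha}$.

Choose a finite subset of ${\mathcal H}$ whose image is a $K^{-\alpha}$-net of
$\{{\mathcal L}_h:h\in{\mathcal H}\}$. A minimizer $\hat h$ of
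$|\hat{\mathcal L}-{\mathcal L}_{h'}|_*$ over this subset has the required
property. $\Box$

\subsection{Proof that $[{\rm C}_1]$ implies sufficiency}

Assume (\ref{wlog}). By (\ref{pinsker}) and (\ref{flat}), we may work under
$\PP_{h^\flat}$ instead of $\PP_h$. Let $H={\mathcal I}h^\flat$ and
$q_h=\frac12(h^\flat)'+\mu_0h^\flat+\frac12(h^\flat)^2$, so that $\chi q_h=q_h$.
By the formulas of Girsanov and It\^o, the density of $(U,\bV)$ with respect to
its law under $\PP_0$ is proportional to
$$\exp\Big(H(U_0)+H(U_T)-\int_0^Tq_h(U_s)ds\Big).$$
Write $\Xi_T=\Xi^{(1)}+\Xi^{(2)}$, according to the two halves of the sample. To
{\em tilt} a law by a positive function means to multiply by it and renormalize.
Factors depending only on $\bV$ do not affect conditional laws. So the law of $U$
given $\bV$ is $\PP_0(\cdot|\bV)$ tilted by
$$\exp\big(\Xi^{(1)}(q_h)+\Xi^{(2)}(q_h)+\Theta_0\big),\qquad
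\Theta_0=H(U_0)-H(\hat U_0)+H(U_T)-H(\hat U_{N-1}).$$
The variable $\Theta_0$ is bounded and tends to $0$ in probability, uniformly in
$h$.

If $\alpha\le2$, let $h_1=h_2=0$. If $\alpha>2$, let $h_1$ and $h_2$ be the
estimators of Proposition \ref{pilot} computed on the last and on the first
quarter of the sample respectively. Define ${\mathcal K}(\bV,\cdot)$ as
$\PP_0(\cdot|\bV)$ tilted by
$\exp(\Xi^{(1)}(q_{h_1})+\Xi^{(2)}(q_{h_2}))$.

Fix $R$. Call $h'\in{\mathcal H}$ {\em good} if $\alpha\le2$ or
$\|h'-h\|\le RK^{-\alpha}$. For good $h'$, let $p=q_{h'}-q_h$. As $H^\alpha$ is
an algebra, $\sum\jj^{2\alpha-2}|p_j|^2\le C$. Since $\alpha>1/2$,
$$\rho_1(p)^2\le C\sum_j\min\{\Delta\jj^2,1\}\jj^{-2\alpha}\to0 .$$
If $\alpha\le2$, then
$\min\{1,w(x)+\Delta^2x^2\}\le C(\Delta x^2)^\alpha$ for $x\ge1$, and so
$T\rho_2(p)^2\le CT\Delta^\alpha\to0$. If $\alpha>2$, we also have
$\|p\|_{-1}\le CRK^{-\alpha}$. Hence
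$$T\rho_2(p)^2\le C(1+R^2)\sup_{x\ge1}\,
\min\{1,w(x)+\Delta^2x^2\}\min\{K,Tx^{-2\alpha}\}\to0,$$
by (\ref{sup}) and $\Delta^2K^3\to0$. In both cases (\ref{expXi}) gives
$\E\exp(s\bar\Xi^{(i)}(p))\le1+o(1)$ for each fixed real $s$, uniformly in $h$
and in good $h'$.

Let $\Theta_i$ be $\bar\Xi^{(i)}(q_{h'}-q_h)$ evaluated at $h'=h_i$ if $h_i$ is
good, and $0$ otherwise. For $\alpha>2$, the two bounds on $p$ imply
$\sum|p_j|\to0$, so that $|\Theta_i|\le o(T)$. The joint law of $h_i$ and the
$i$-th half is within $Ce^{-cT}$ of a product law. Therefore
$\E e^{s\Theta_i}\le1+o(1)$ for all $\alpha$. By H\"older's inequality, the same
holds for $\Theta=\Theta_1+\Theta_2-\Theta_0$. Taking $s=2$ and $s=-1$ gives
$\E(e^\Theta-1)^2\to0$.

When $h_1$ and $h_2$ are good, ${\mathcal K}(\bV,\cdot)$ is the true conditional
law tilted by $e^\Theta$. The distance between the joint laws is thus at most
$\E|e^\Theta-1|+C/R^2+o(1)$. Let $T\to\infty$, then $R\to\infty$. $\Box$

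\subsection{Proof that $[{\rm C}_{1/2}]$ implies equivalence}\label{pequiv}

For $\alpha\le2$ the result follows from the previous section. Let $\alpha>2$.
Then $T^{\gamma_{1/2}}=o(K^5)$. After merging blocks, we may assume (\ref{wlog})
and $\Delta\ge K^{-5/2}$, so that $d\le K^{5/4}$. We need two general lemmas.

\begin{lem}\label{clt}
Let $Z_1,\dots,Z_m$ be i.i.d.\ centered vectors with covariance $\Sigma\ge cI$.
Let $\xi$ be an independent standard normal vector, and let $m\eta\ge1$. Then
the law of $m^{-1/2}\sum Z_i+\sqrt\eta\,\xi$ is within
$C\,\E|Z_1|^3/\sqrt{m\eta}$ of ${\mathcal N}(0,\Sigma+\eta I)$ in total
variation. The constant does not depend on the dimension.
\end{lem}

\noindent{\bf Proof.} Following Lindeberg, replace the $Z_i$ one at a time by
Gaussian vectors with the same covariance. The third absolute moment of these
vectors is at most $C\E|Z_1|^3$. After $i$ replacements, a test function bounded
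by $1$ is convolved with a Gaussian law of covariance at least $c(\eta+i/m)I$.
Its third derivatives along unit vectors are then at most $C(\eta+i/m)^{-3/2}$.
The total error is at most $C\E|Z_1|^3\sum_{i\ge0}(m\eta+i)^{-3/2}$. $\Box$

\begin{lem}\label{matrix}
Let $\cE$ and $J$ be symmetric matrices with $0<\cE\le I$ and
$I-\cE\le J\le I$. There is a square matrix $Q$ with $Q^\top Q=J$ and
$|Qy-y|\le|\cE y|$ for all $y$.
\end{lem}

\noindent{\bf Proof.} Let $P=(\cE^{-1}J\cE^{-1})^{1/2}$ and $Q=P\cE$. Then
$Q^\top Q=J$, and
$$(\cE^{-1}-I)^2\le\cE^{-2}-\cE^{-1}\le P^2\le\cE^{-2}.$$
The square root is operator monotone, so $0\le\cE^{-1}-P\le I$. Finally,
$I-Q=(\cE^{-1}-P)\cE$. $\Box$

\medskip
The main step is the following local statement.

\begin{prop}\label{local}
For each $h_*\in{\mathcal H}$, there is a kernel ${\mathcal K}_{h_*}$ which maps
the realized variances of an interval of length $T/2-\log^2T$ to a path on
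$[0,T']$, $T'=T/2+\log^2T$, with the following property. For each fixed $R$, the
law of the output under $\PP_h$ is within $o(1)$ of the law of $(U_t)_{t\le T'}$,
uniformly over $h,h_*\in{\mathcal H}$ with $\|h-h_*\|\le RK^{-\alpha}$.
\end{prop}

\noindent{\bf Proof.} Let $g=(h-h_*)^\flat=\theta^\top\psi$. By (\ref{pinsker})
and (\ref{flat}), we may replace $h$ by $h_*+g$. In this proof, the indices $*$
and $g$ refer to $h_*$ and $h_*+g$, and $\mu_*=\mu_0+h_*$. Constants in error
bounds may depend on $R$, but the construction does not. We have
\begin{equation}\label{theta}
\sum_\iota(K^{2\alpha}+4^{\alpha|\iota|})\theta_\iota^2\le C,\qquad
\mbox{hence}\qquad\|g\|\le CK^{-\alpha},\quad\|g\|_\infty\le CK^{1/2-\alpha}.
\end{equation}
Put
$$\eta=K^{-1/2}/\log T,\qquad T_+=(1+\eta)T/2,$$
and let $\tau\sim K^{1/2}\log^3T$ be a multiple of $\Delta$. Cut the data into as
many stretches of length $\tau$ as possible, separated by gaps of length about
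$\log^2T$. Their number $m$ satisfies $1-C\eta\le m\tau/T_+\le1$. By Proposition
\ref{mix}(i), we may treat the stretches as independent.

{\em Step 1: approximation of the score on one stretch.} The score for $\theta$
at $\theta=0$ is $\sqrt\tau M$, where
$$M=\tau^{-1/2}\Big(\int_0^\tau\psi(U_s)(dU_s-\mu_*(U_s)ds)
+2{\mathcal I}\psi(U_0)-2\pi_*({\mathcal I}\psi)\Big).$$
Its covariance $\Gamma$ under $\PP_*$ satisfies
$cI\le\pi_*(\psi\psi^\top)\le\Gamma\le CI$. Let $q=\frac12\psi'+\mu_*\psi$.
Applying Proposition \ref{occ} to each coordinate, define the statistic
$$Z=-\tau^{-1/2}\Delta\sum_{i<\tau/\Delta}
\big(\tilde q(\hat U_i)-\E_*\tilde q(\hat U_0)\big).$$
Take any vector $a$, and let $f=a^\top\psi$. By It\^o's formula,
$a^\top(Z-M)$ equals $-\tau^{-1/2}\bar\Xi_\tau(a^\top q)$ up to a term bounded by
$C\tau^{-1/2}|a|$. For $x\ge1$ we have $\Delta^2x^2\le\Delta+\Delta^3x^6$ and
$\min\{1,w(x)+\Delta^2x^2\}\le C\Delta x^2$. Use the first inequality for $f'$
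and the second for $\mu_*f$. This gives
$$\rho_2(a^\top q)^2\le
C(\delta\|f\|_{H^2}^2+\Delta^3\|f\|_{H^3}^2+\Delta\|f\|^2).$$
Since $\Delta+1/\tau=o(\eta)$, (\ref{mom}) yields
$$\Cov_*(Z-M)\le{\mathcal D}:=C\,{\rm diag}\big(w(2^{|\iota|})+\eta\big).$$
The constants here and in the bounds on $\Gamma$ depend neither on $R$ nor on the
constant $c_1$ of Section \ref{spaces}. We fix $c_1$ so small that
$w(2^{|\iota|})\le1$ and
$\cE_0:=\Gamma^{-1/2}{\mathcal D}\Gamma^{-1/2}\le I/4$.

From now on, $M$ and $Z$ are multiplied by $\Gamma^{-1/2}$, and
$y=\Gamma^{1/2}\theta$. Then $\Cov_*M=I$ and $\Cov_*(Z-M)\le\cE_0$. The matrix
$\Sigma=\Cov_*Z$ lies between $I/4$ and $9I/4$.

Let $p$ run through the real trigonometric basis of degree at most $d$,
normalized in $\|\cdot\|_{-1}$, so that $|p|_{-1}\le C$. By (\ref{mom}), the
$2d+1$ variables $\tau^{-1/2}\Delta\sum_i\tilde p(\hat U_i)$ have bounded
centered fourth moments. As $\|a^\top q\|_{-1}\le C|a|$, the vector $Z$ is their
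image under an affine map with bounded linear part. Hence
\begin{equation}\label{Z4}
\E_*|Z|^4+\E_g|Z-\E_gZ|^4\le Cd^2 .
\end{equation}

{\em Step 2: from the data to a Gaussian shift.} Since $\tau\|g\|_\infty^2\to0$,
the likelihood ratio of one stretch satisfies
$$\Lambda=1+\sqrt\tau\,y^\top M+O(\tau\|g\|_\infty^2)
\qquad\mbox{in }{\mathbb L}^2(\PP_*).$$
In particular $\E_*(\Lambda-1)^2\le C\tau K^{-2\alpha}$. Let
${\sf B}=\E_*ZM^\top$. The Cauchy--Schwarz inequality, the bound on $\Sigma$ and
(\ref{Z4}) give
$$m\,|\E_gZ-\sqrt\tau\,{\sf B}y|^2\le C\tau K^{3-2\alpha}\to0,\qquad
\|\Cov_gZ-\Sigma\|_{HS}^2\le Cd^2\tau K^{-2\alpha}\to0,$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Moreover,
$d^3/(m\eta)\le CK^{15/4-2\alpha}\log^4T\to0$. When the covariances are bounded
below, the total variation between two Gaussian laws is at most $C$ times the sum
of the distance between the means and the Hilbert--Schmidt distance between the
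covariances. Let $Z_1,\dots,Z_m$ be the values of $Z$ on the stretches. By Lemma
\ref{clt}, the law of $m^{-1/2}\sum Z_i+\sqrt\eta\,\xi$ is therefore within
$o(1)$ of
\begin{equation}\label{gauss}
{\mathcal N}(\sqrt{m\tau}\,{\sf B}y,\ \Sigma+\eta I).
\end{equation}

{\em Step 3: change of the information matrix.} Let
$J=(m\tau/T_+){\sf B}^\top(\Sigma+\eta I)^{-1}{\sf B}$. For every vector $a$,
$$a^\top{\sf B}^\top(\Sigma+\eta I)^{-1}{\sf B}a
=|a|^2-\min_{a'}\big\{\E_*(a^\top M-a'^\top Z)^2+\eta|a'|^2\big\}.$$
The minimum is nonnegative and is at most its value at $a'=a$. Hence
$I-\cE\le J\le I$, with $\cE=\cE_0+C\eta I\le I/2$. Let $Q$ be given by Lemma
\ref{matrix}. Multiplication by $(T_+/m\tau)^{1/2}Q{\sf B}^{-1}$ turns
(\ref{gauss}) into ${\mathcal N}(\sqrt{T_+}Qy,I)$. By (\ref{theta}),
$$T_+|Qy-y|^2\le CT|{\mathcal D}\theta|^2\le
C\sup_{x\ge1}\,(\min\{1,w(x)\}+\eta)^2\min\{K,Tx^{-2\alpha}\}.$$
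This tends to $0$, by (\ref{sup}) and $K\eta^2\to0$. Up to $o(1)$, we have thus
produced an observation from ${\mathcal N}(\sqrt{T_+}y,I)$.

{\em Step 4: from the Gaussian shift to a path.} We complete a random
information by independent Gaussian observations, in the spirit of Delattre and
Hoffmann (2002) and Dalalyan and Rei{\ss} (2006). Let
$\psi^\circ=\Gamma^{-1/2}\psi$ and
$$S_t=\int_0^t\psi^\circ(U_s)(dU_s-\mu_*(U_s)ds),\qquad
\hat\Gamma_t=\int_0^t(\psi^\circ\psi^{\circ\top})(U_s)ds .$$
We have $\E_g\hat\Gamma_{T'}\le T'(1+C\|g\|)I\le(1+o(\eta))(T/2)I$. By the
spectral gap and $|\psi|^2\le Cd$,
$$\E_g\|\hat\Gamma_{T'}-\E_g\hat\Gamma_{T'}\|_{HS}^2\le CTd^2=o(T^2\eta^2).$$
Let $\zeta$ be the minimum of $T'$ and the first time at which $\hat\Gamma_t$ has
the eigenvalue $T_+$. Then $\PP_g(\zeta<T')\to0$. At a further cost $C\|g\|$, we
start the path from $\pi_*$.

Add to the stopped path a vector $S'$ with conditional law
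${\mathcal N}((T_+I-\hat\Gamma_\zeta)y,\,T_+I-\hat\Gamma_\zeta)$. For every $y$,
the likelihood ratio of the pair is
$\exp(y^\top(S_\zeta+S')-T_+|y|^2/2)$. So $(S_\zeta+S')/\sqrt{T_+}$ is
sufficient, and its Laplace transform shows that its law is
${\mathcal N}(\sqrt{T_+}y,I)$. The conditional law of the stopped path given this
statistic does not depend on $y$. Composing it with Steps 2 and 3 gives
${\mathcal K}_{h_*}$. $\Box$

\medskip
We remove the localization by the two-step splitting of Nussbaum (1996). Let
$\bV^{(1)}$ and $\bV^{(2)}$ be the data of the first and of the last interval of
length $T/2-\log^2T$. They are independent up to $o(1)$. Compute $\hat h$ from
$\bV^{(1)}$, and apply ${\mathcal K}_{\hat h}$ to $\bV^{(2)}$ to get a path
$U^{(2)}$. By Propositions \ref{pilot} and \ref{local}, with $T\to\infty$ and
then $R\to\infty$, this path is within $o(1)$ of a stationary path independent of
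$\bV^{(1)}$. Simulate realized variances from $U^{(2)}$, compute $\hat h'$ from
them, and apply ${\mathcal K}_{\hat h'}$ to $\bV^{(1)}$ to get $U^{(1)}$.
Uniformly in $h$, the pair $(U^{(1)},U^{(2)})$ is within $o(1)$ of two
independent stationary paths.

Finally, follow $U^{(1)}$ up to time $T/2$, and continue with $U^{(2)}$ from its
first visit to $U^{(1)}_{T/2}$. By Proposition \ref{mix}(ii), this visit occurs
before time $\log^2T$, except with probability at most
$2\int_0^1e^{-\lambda s\log^2T}ds\to0$. By the strong Markov property, the result
has the law of $(U_t)_{t\le T}$ up to $o(1)$. It remains to apply $G$. $\Box$

\subsection{Proof that the conditions are necessary}\label{nec}

Suppose that $[{\rm C}_\nu]$ fails. Along a subsequence, to which we restrict
attention, one of two cases holds:
$$\mbox{Case 1: }\ \delta T^{\gamma_\nu}\ge c;\qquad\qquad
\mbox{Case 2: }\ \delta T^{\gamma_\nu}\to0\ \mbox{ and }\
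\Delta T^{\gamma'_\nu}\ge c .$$

Cut $A'$ into $DD'$ cells of equal length $1/x$. Place on each cell a rescaled
copy of a fixed nonzero function of $C_c^\infty(0,1)$. Sum these copies in $D$
groups of $D'$, and normalize the sums in ${\mathbb L}^2$. This gives a vector
$g=(g_1,\dots,g_D)$ of functions with disjoint supports. We take
$(D,D')=(1,\lfloor T^{1/(2\alpha)}\rfloor)$ if the maximum defining $\gamma_\nu$
(Case 1) or $\gamma'_\nu$ (Case 2) is attained by its first entry. Otherwise we
take $(D,D')=(\lfloor K\rfloor,1)$, and then $\alpha>2$. Thus
$$Dx^{2\alpha}\asymp T,\qquad D^3/T\to0,\qquad
D^\nu x^4\asymp T^{\gamma_\nu}\mbox{ in Case 1},\qquad
D^\nu x^6\asymp T^{3\gamma'_\nu}\mbox{ in Case 2}.$$
By interpolation between integer orders,
$\|\theta^\top g\|_{H^\alpha}\le Cx^\alpha|\theta|$. Let
$$S=T^{-1/2}\int_0^Tg(U_t)(dU_t-\mu_0(U_t)dt).$$

\begin{lem}\label{unpred}
There is $c_*>0$ such that, for large $T$, all $h\in{\mathcal H}$ and every
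possibly randomized function $\hat S$ of $\bV$,
$$\PP_h(|S-\hat S|^2\ge c_*D^{1-\nu})\ge c_* .$$
\end{lem}

\noindent{\bf Proof.} Let $f=\frac12g'+\mu_0g$. Up to a function of $(U_0,U_T)$,
$S$ equals $-T^{-1/2}\int_0^Tf(U_t)dt$. We have $|f^{(j)}|\le C\sqrt Dx^{j+1}$
for $j\le3$. For $j=1$ and for $j=2$, we have $|f^{(j)}|\ge c\sqrt Dx^{j+1}$ on a
subset of $A'$ of Lebesgue measure at least $c$.

{\em Enlarging the data.} Let $c_2$ and then $c_3$ be small constants.

In Case 1, divide $\delta$ by an integer so that
$D^\nu x^4\delta\in[c_3/2,c_3]$, and reveal all returns on this finer grid. Use
blocks of length $\ell=\lfloor c_2\delta^{-1/2}\rfloor\delta$, and set $r=1$.

In Case 2, define $\ell$ by $D^\nu x^6\ell^3=c_3$. Then $\ell\le\Delta$ and
$\delta=o(\ell^2)$. Cut each original block into blocks made of whole steps, with
lengths in $[\ell,3\ell]$. Reveal their realized variances and all the variables
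$\varepsilon_j$, and set $r=2$.

In both cases, reveal also the values of $U$ at the ends of the blocks, and the
path on a last incomplete block. Let ${\mathcal G}$ be the resulting
$\sigma$-field. It determines $\bV$, and the pieces of $U$ on the different
blocks are independent given ${\mathcal G}$. With
$s=\sqrt D\,x^{r+1}\ell^{1+r/2}$, we have $s^2/\ell\asymp D^{1-\nu}$. Also,
$x\sqrt\ell$ is small when $c_3$ is.

{\em One block.} Let $\zeta$ be the integral of $f(U)$ over a block. We claim
that
\begin{equation}\label{claim}
\E_h|\zeta-\E_h(\zeta|{\mathcal G})|^2\ge cs^2,\qquad
\E_h|\zeta-\E_h(\zeta|{\mathcal G})|^4\le Cs^4 .
\end{equation}
The conditional expectation depends only on the information revealed about this
block, which we write as $[0,\ell]$. Note that $|\zeta|\le Cs/\ell$. Up to an
event of probability $Ce^{-c/\ell}$, either $u=U_0\notin I_2$ and $\zeta=0$, or
$u\in I_2$ and the path stays in $I_3$. We consider the latter event.

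Set $\beta_t=(U_{\ell t}-u)/\sqrt\ell$ and $Q_j=\int_0^1\beta_t^jdt$. All moments
of $\sup|\beta|$ are bounded. In Case 2, rescale the measure $\nn$ of (\ref{rep})
to $[0,1]$. Given $u$ and $\nn$, observing the realized variance amounts to
observing
$$z=\int_0^1\frac{G(u+\sqrt\ell\beta_t)-G(u)}{\sqrt\ell\,G'(u)}\,\nn(dt).$$
As the block has more than $1/\ell$ steps, $z-Q_1=O(\sqrt\ell)$ in
${\mathbb L}^4$. Let $\zeta_0=\ell f(u)$ in Case 1, and
$\zeta_0=\ell f(u)+\ell^{3/2}f'(u)z$ in Case 2. Then $\zeta_0$ is
${\mathcal G}$-measurable, and Taylor's formula gives
\begin{equation}\label{taylor}
\zeta=\zeta_0+\frac{\ell^{1+r/2}}{r!}f^{(r)}(u)\,Q_r
+O\big((x\sqrt\ell+1/x)s\big)\qquad\mbox{in }{\mathbb L}^4 .
\end{equation}
This proves the second bound of (\ref{claim}).

For the first bound, it suffices to show that, for $u\in A'$, every predictor of
$Q_r$ based on the revealed information errs by at least $c$ with conditional
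probability at least $1/2$ given $U_0=u$. Here $c$ must not depend on $c_3$.
Indeed, one then projects (\ref{taylor}) on $f^{(r)}(u)$, restricts $u$ to the set
where $|f^{(r)}|\ge c\sqrt Dx^{r+1}$, and takes $c_3$ small.

Up to $C\sqrt\ell$ in total variation, $\beta$ is a Brownian motion. In Case 1,
given the path, the Kullback divergence between the returns and i.i.d.\
${\mathcal N}(0,\delta G(u))$ variables is at most
$C(\ell^2/\delta)\sup\beta^2$. Up to $Cc_2+o(1)$ in total variation, the returns
are thus independent of $\beta$ given $u$. The variable $Q_1$ is Gaussian with
variance $1/12$ given $\beta_1$. This settles Case 1 when $c_2$ is small.

In Case 2, we may modify $G$ outside $I_3$ so that $G'\ge c$ and $G''$ is bounded
on $\R$. Write $\beta=\beta^\circ+\xi\phi$, where
$\phi(t)=\sqrt2\sin(\pi t)/\pi$ and $\xi$ is standard normal and independent of
$\beta^\circ$. Define $\xi^\dagger$ and
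$\beta^\dagger=\beta^\circ+\xi^\dagger\phi$ by $\int_0^1\beta^\dagger=z$. Given
$(\beta^\circ,\nn)$, the map $\xi\mapsto\xi^\dagger$ has the positive derivative
$$\int_0^1\frac{G'(u+\sqrt\ell\beta_t)}{G'(u)}\,\phi(t)\,\nn(dt)\Big/
\int_0^1\phi(t)dt .$$
By the law of large numbers for $\nn$, this map tends to the identity in
$C^1_{\rm loc}(\R)$, in probability and uniformly in $u$. By a change of
variables, $(\beta^\dagger,\nn)$ is therefore within $o(1)$ in total variation of
a Brownian motion and an independent $\nn$. Moreover,
$Q_2-\int(\beta^\dagger)^2\to0$ in probability. The revealed information is a
function of $(u,\nn,\beta^\dagger_1,\int\beta^\dagger)$.

So it remains to predict $\int\beta^2$ from $(\beta_1,\int\beta)$, for a Brownian
motion $\beta$. The Gaussian coordinate of $\beta$ along $\sin(2\pi t)$ is
independent of the rest of the path and does not enter $(\beta_1,\int\beta)$. The
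integral $\int\beta^2$ is a quadratic polynomial in this coordinate, with a fixed
leading coefficient. Any predictor is thus within $c$ of it with probability
$O(\sqrt c)$. This proves (\ref{claim}).

{\em Summation.} Let $S'$ be a copy of $S$, conditionally independent of it given
${\mathcal G}$. Then $\sqrt T(S-S')=\sum_i\zeta^{(i)}$, with a number of terms of
order $T/\ell$. Given ${\mathcal G}$, these terms are independent and symmetric.
Hence $\E|\sum\zeta^{(i)}|^2=\sum\E|\zeta^{(i)}|^2$ and
$\E|\sum\zeta^{(i)}|^4\le3\E(\sum|\zeta^{(i)}|^2)^2$. By (\ref{claim}),
$$\E_h|S-S'|^2\ge cs^2/\ell,\qquad\E_h|S-S'|^4\le C(s^2/\ell)^2 .$$
The Paley--Zygmund inequality gives $\PP_h(|S-S'|^2\ge cD^{1-\nu})\ge c$. Since
$S-\hat S$ and $S'-\hat S$ have the same law, the lemma follows. $\Box$

\medskip
{\em A Bayesian problem.} Let $h=aT^{-1/2}\theta^\top g$, where
$\theta\sim{\mathcal N}(0,I_D)$ and $a$ is a small constant. We have
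$h\in{\mathcal H}$ whenever $|\theta|\le c\sqrt D/a$. Therefore
$p_a=\PP(h\notin{\mathcal H})\le Ca^4$, and $p_a\to0$ if $D\to\infty$. Also
$\|h\|_\infty=O_P(D/\sqrt T)\to0$. So $h$ is admissible with probability tending
to $1$, and we may start $U$ from $\pi_0$ at a cost $o(1)$.

By Girsanov's formula, the posterior law $\Pi(\cdot|U)$ of $\theta$ is then
Gaussian. Its covariance is $(I+a^2\hat\Gamma)^{-1}$ and its mean is
$a(I+a^2\hat\Gamma)^{-1}S$, where $\hat\Gamma=T^{-1}\int_0^T(gg^\top)(U_t)dt$.
Let $\Gamma_0=\pi_0(gg^\top)$ and $\Sigma_0=(I+a^2\Gamma_0)^{-1}\ge I/2$. The
spectral gap, $|g|^2\le CD$ and $\|\pi_h/\pi_0-1\|_\infty\le C\|h\|$ give
$\|\hat\Gamma-\Gamma_0\|_{HS}=O_P(D/\sqrt T)$. As $|S|=O_P(\sqrt D)$ and
$D^3/T\to0$,
\begin{equation}\label{post}
\|\Pi(\cdot|U)-{\mathcal N}(a\Sigma_0S,\Sigma_0)\|_{TV}\to0
\quad\mbox{in probability}.
\end{equation}
Note that $\theta$ and $\bV$ are independent given $U$.

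{\em Necessity in Theorem \ref{equiv}.} Here $\nu=1/2$. Say that an estimator
$\hat\theta$ succeeds if $|\Sigma_0^{-1/2}(\hat\theta-\theta)|^2\le D$. Let
$\Phi(t)$ be the probability that a $\chi^2$ variable with $D$ degrees of freedom
and noncentrality $t$ is at most $D$. Then $-\Phi'(t)$ is the density at $D$ of
the central $\chi^2$ law with $D+2+2j$ degrees of freedom, averaged over a Poisson
variable $j$ with mean $t/2$. For $t\le\sqrt D$, we have $j\le\sqrt D$ with
probability at least $1/2$, and Stirling's formula gives
$-\Phi'(t)\ge c/\sqrt D$.

By (\ref{post}), the estimator $a\Sigma_0S$, which uses the path, succeeds with
probability $\Phi(0)+o(1)$. If equivalence held, some randomized estimator based
on $\bV$ would succeed with probability at least $\Phi(0)-p_a-o(1)$. Write it as
$a\Sigma_0\hat S$. By (\ref{post}) and Lemma \ref{unpred}, its probability of
success is
$$\E\,\Phi\big(a^2|\Sigma_0^{1/2}(\hat S-S)|^2\big)+o(1)
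\le\Phi(0)-c\,c_*^2a^2(1-p_a)+o(1).$$
Since $p_a\le Ca^4$ and $c_*$ does not depend on $a$, this is a contradiction for
small $a$.

{\em Necessity in Theorem \ref{suff}.} Here $\nu=1$. If $D=1$, then
$[{\rm C}_{1/2}]$ fails too, so there is no equivalence and hence no sufficiency.
Let $D\to\infty$, so that $p_a\to0$. Sufficiency would put the law of
$(\theta,\bV,U)$ within $o(1)$ of a law under which $\theta$ and $U$ are
independent given $\bV$. This implies
$\E\|\Pi(\cdot|U)-\Pi(\cdot|\bV)\|_{TV}\to0$.

Draw $\hat S$ from the conditional law of $S$ given $\bV$ in the Bayesian model.
By (\ref{post}), both ${\mathcal N}(a\Sigma_0S,\Sigma_0)$ and
${\mathcal N}(a\Sigma_0\hat S,\Sigma_0)$ are within $o_P(1)$ of $\Pi(\cdot|\bV)$.
Hence $|S-\hat S|\to0$ in probability, which contradicts Lemma \ref{unpred}.
Theorems \ref{equiv} and \ref{suff} are proved. $\Box$

\subsection{Proof of Theorem \ref{spot}}

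Set $\hat U_i=U_{i\Delta}$ and define $\delta=\Delta^2$. Then $[{\rm C}_\nu]$
reads $\Delta^2T^{\gamma_\nu}\to0$. In the proof of Lemma \ref{block} we now have
$Y=0$, and (\ref{Y}) holds with $1/k$ replaced by $\Delta=\delta/\Delta$. So the
lemma holds as stated, and with it Propositions \ref{occ} and \ref{pilot}. The
proofs of sufficiency and equivalence apply with subsampling in place of the
merging of blocks.

For necessity, use Case 1 of Section \ref{nec}. Divide $\Delta$ by an integer to
get a length $\ell$ with $D^\nu x^4\ell^2\in[c_3/4,c_3]$, and reveal only the
values $U_{i\ell}$. There are no returns to account for, and the rest of the
proof is unchanged. $\Box$

\end{document}
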